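\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Submodular Set Covering and Data Source Selection\\ with a Linear Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many function evaluations a randomized algorithm needs to approximate the submodular set covering problem, which is the optimization problem underlying data source selection for Bayesian learning. For an integer-valued function on $n$ sources with largest singleton value $M$, the greedy algorithm has approximation ratio $1+\ln M$, and its fast variants use on the order of $n\ln M$ queries to reach a feasible solution. First, we show that any logarithmic approximation requires $\Omega(n)$ queries. Next, we show that following the greedy rule, even approximately, requires $\Omega(n\ln M)$ queries. We then give a randomized algorithm that avoids this barrier and meets the linear lower bound. For arbitrary costs, it returns an exactly feasible solution whose expected cost is at most $(1+\epsilon)(1+\ln M)$ times the optimum. It makes $O(\frac{n}{\epsilon}\ln\frac{2}{\epsilon})$ queries in expectation, regardless of the size of the function values and of the costs. Finally, we determine, up to a factor $O(\ln 2\alpha)$, how many queries are needed when the ratio is relaxed by a factor $\alpha$.
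\end{abstract}

\section{Introduction}
A designer who wants to learn the state of the world from data streams must first decide which data sources to pay for. Ye, Mitra and Sundaram \cite{ye} formulated this decision as the Bayesian Learning Data Source Selection (BLDS) problem. They showed that it is an instance of submodular set covering: find a cheapest set of sources on which a monotone submodular function attains its largest value. The greedy algorithm has essentially the best approximation ratio that an efficient algorithm can have for general submodular set covering, but it may evaluate the function a quadratic number of times. For this reason, \cite{ye} proposed a fast greedy algorithm for the general problem. It makes $O(\frac{n}{\epsilon}\ln\frac{n}{\epsilon})$ evaluations on $n$ sources, provided that the costs are polynomially related, and its output may fall short of the required value by an $\epsilon$ fraction.

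In this paper, we ask how many evaluations are really needed to obtain the guarantee of the greedy algorithm. Known methods go through all the sources each time the uncovered value drops by a constant factor, so the logarithm in the approximation ratio reappears in the number of evaluations. We show that this is avoidable. The answer is $\Theta(n)$, with exact feasibility, arbitrary costs, and a loss of only $1+\epsilon$ in the ratio.

\subsection{Related Work}
Wolsey \cite{wolsey} proved that the greedy algorithm has ratio $1+\ln M$ for an integer-valued function with largest singleton value $M$. Improving the leading constant is NP-hard already for set cover \cite{feige,dinur}. The decreasing thresholds of \cite{bv} have been applied to covering problems in \cite{soma,mzk,fmz,ye,chen}. The $O(\frac{n}{\epsilon}\ln\frac{n}{\epsilon})$ bounds of \cite{ye,chen} are for reaching a $1-\epsilon$ fraction of the target. The same is true of the sampling algorithm of \cite{chen}, whose query bound also contains the logarithm of the size of the optimum. Lowering the threshold until the target is met takes about $\frac{1}{\epsilon}\ln M$ passes over the sources. To our knowledge, no bound better than $O(n\min\{n,\ln M\})$ was known for an exactly feasible $O(\ln M)$-approximation, even with unit costs. Later work on source selection \cite{bhargav} considers other error metrics and uses the standard greedy algorithm.

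For submodular \emph{maximization} under a cardinality constraint, a linear number of queries suffices for the ratio $1-1/e-\epsilon$ \cite{lazier,bfs,kuhnle,li}. These algorithms do not resolve our question, because one call covers only a constant fraction of the remaining value. Query lower bounds for maximization appear in \cite{kuhnle,li,peng}. For large solutions, they are linear only up to logarithmic factors.

Several of our ingredients have precedents. Charging the cost of a greedy solution to the members of an optimal one is classical \cite{chvatal,wolsey}. Bounding waste by the chance of picking a member of the optimum is the idea of Pitt's vertex cover algorithm \cite{pitt}, and a related argument is used for random-order set cover in \cite{gkl}. Testing a pool before examining its members goes back to Dorfman \cite{dorfman}. Detecting a large item against the standard deviation of the other items, rather than their sum, is the principle behind CountSketch \cite{ccf}. Finally, our lower bound hides an optimal solution in the manner of \cite{nw}.

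\subsection{Contributions}
Our main result (Theorem~\ref{thm:main}) is a randomized algorithm for submodular set covering with arbitrary costs. It returns a feasible solution, has expected ratio $(1+\epsilon)(1+\ln M)$, and makes $O(\frac{n}{\epsilon}\ln\frac{2}{\epsilon})$ queries in expectation. The query bound does not depend on $M$. The saving over earlier methods is therefore logarithmic for polynomially bounded functions, and polynomial when the values have $n^{\delta}$ bits for a constant $\delta\in(0,1)$.

We complement this with two lower bounds. Let $Q$ be the largest value of the function. Theorem~\ref{thm:lower} shows that ratio $\alpha\ln Q$ requires $\Omega(n/(\alpha\ln 2\alpha))$ queries. Thus our algorithm is optimal for every fixed $\epsilon$, and a variant with $O(n/\alpha+\ln n)$ queries is nearly optimal for larger ratios (Corollary~\ref{cor:tradeoff}). Proposition~\ref{prop:greedy} shows that a cover built by approximately greedy steps requires $\Omega(n\ln Q)$ queries, so no faster implementation of the greedy rule could give our result.

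\subsection{Notation and Terminology}
We write $[n]\triangleq\{1,\dots,n\}$ and $x^+\triangleq\max\{x,0\}$, and we denote the indicator of an event by $\ind\{\cdot\}$. For $v\in\mathbb{R}^n$ and $X\subseteq[n]$, let $v(X)\triangleq\sum_{i\in X}v_i$. For a set function $z$, let $z(X\mid Y)\triangleq z(X\cup Y)-z(Y)$, where we omit the braces around singletons. The function $z$ is \emph{monotone} if $z(i\mid Y)\ge0$ for all $i$ and $Y$. It is \emph{submodular} if $z(i\mid X)\ge z(i\mid Y)$ whenever $X\subseteq Y$ and $i\notin Y$. A monotone submodular function satisfies $z(X\mid Y)\le\sum_{i\in X}z(i\mid Y)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{The Submodular Set Covering Problem and Its Query Complexity}
\label{sec:problem}
In this section, we state the problem, recall its connection to Bayesian learning, and prove a lower bound on the number of queries. We work in the value oracle model.

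\begin{assumption}
\label{as:oracle}
The function $z:2^{[n]}\to\mathbb{Z}_{\ge0}$ is monotone and submodular, with $z(\emptyset)=0$ and $z([n])>0$. An algorithm accesses $z$ only through queries, each of which returns $z(X)$ for one set $X$ of its choice.
\end{assumption}

We write $Q\triangleq z([n])$ and $M\triangleq\max_{i\in[n]}z(i)$, and we call $\I\subseteq[n]$ a \emph{cover} if $z(\I)=Q$.

\begin{problem}
\label{pr:ssc}
(Submodular Set Covering) Given a set $[n]$ of sources, a cost $h_i>0$ for each source, and a function $z$ satisfying Assumption~\ref{as:oracle}, find a cover $\I$ that minimizes $h(\I)$.
\end{problem}

Throughout, $\I^*$ denotes an optimal cover.

In the BLDS problem, there is a set $\Theta$ of $m$ states with a positive prior $\mu_0$, and the sources are conditionally independent given the state. Let $F_\theta(\I)$ be the set of states that have the same likelihood as $\theta$ at every source in $\I$. If $\theta$ is the true state, the steady-state error of Bayes' rule is $1-\mu_0(\theta)/\mu_0(F_\theta(\I))$. The goal is to keep this error at most a given bound $R_\theta$ for every $\theta$, at minimum cost. Define
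\begin{equation}
\label{eq:blds}
z_{\rm B}(\I)\triangleq\sum_{\theta:\,R_\theta<1-\mu_0(\theta)}\min\big\{\mu_0(\Theta\setminus F_\theta(\I)),\,\tau_\theta\big\},
\qquad \tau_\theta\triangleq1-\frac{\mu_0(\theta)}{1-R_\theta}.
\end{equation}
It is shown in \cite[Section~3]{ye} that $z_{\rm B}$ is monotone and submodular, and that in a feasible instance $\I$ meets all the error bounds if and only if $z_{\rm B}(\I)=z_{\rm B}([n])$. For rational data, clearing denominators gives an instance of Problem~\ref{pr:ssc}.

We now turn to the lower bound. A query can return $\log_2 Q$ bits, so counting bits would lose a logarithmic factor. The next lemma avoids this loss. It shows that a small perturbation of a vector limits what even exact, adaptively chosen sums reveal about it.

\begin{lemma}
\label{lem:leak}
Let $b$ be a random vector in $\{0,1\}^n$, let $\xi$ be uniform on $[0,1]^n$ and independent of $b$, and let $v=ab+\xi$ with $a>0$. Suppose that a deterministic measurable procedure observes $v(X)$ for $q$ adaptively chosen sets $X$, where $1\le q\le n$, and then outputs a set $\hat X$. For every collection $\mathcal{W}$ of pairs $(X,b)$,
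\[
\Pr[(\hat X,b)\in\mathcal{W}]\le\Big(\frac{7(a+1)n}{q}\Big)^{q}\max_{X\subseteq[n]}\Pr[(X,b)\in\mathcal{W}].
\]
\end{lemma}

\begin{proof}
By skipping redundant observations and adding others, we may assume that the $q$ observed linear forms are always linearly independent. After Gram--Schmidt orthogonalization, the procedure observes $y_t=\langle u_t,v\rangle$ for orthonormal vectors $u_1,\dots,u_q$, where $u_t$ depends only on $y_1,\dots,y_{t-1}$. Each $y\in\mathbb{R}^q$ determines an output $\hat X(y)$ and an affine subspace $A_y$ of dimension $n-q$, consisting of the vectors that produce the answers $y$. Applying Fubini's theorem $q$ times gives
\begin{equation}
\label{eq:fubini}
\vol_n(Z)=\int_{\mathbb{R}^q}\vol_{n-q}(Z\cap A_y)\,dy
\end{equation}
for every Borel set $Z\subseteq\mathbb{R}^n$.

By the Cauchy--Binet formula, the squared volume of a subset of $A_y$ is the sum of the squared volumes of its projections onto the $\binom nq$ coordinate subspaces of dimension $n-q$. Hence $A_y$ meets an axis-parallel unit cube in volume at most $\binom nq^{1/2}\le(en/q)^{q/2}$. Moreover, $\|y\|_2\le\|v\|_2\le(a+1)\sqrt n$, so $y$ lies in a fixed ball $\mathcal{B}\subseteq\mathbb{R}^q$ of volume at most $(2\pi e(a+1)^2n/q)^{q/2}$. Given $b$, the vector $v$ is uniform on a unit cube, and \eqref{eq:fubini} yields
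\[
\Pr[(\hat X,b)\in\mathcal{W}\mid b]\le\Big(\frac{en}{q}\Big)^{q/2}\int_{\mathcal{B}}\ind\{(\hat X(y),b)\in\mathcal{W}\}\,dy.
\]
The lemma follows by taking the expectation over $b$ and using $e\sqrt{2\pi}<7$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $Q\ge n^4$ be integers, and let $\alpha\ge1$ satisfy $\alpha\ln Q\le c_0n/\ln n$. Suppose that a randomized algorithm makes at most $q$ queries and, on every instance with $n$ sources, unit costs and $z([n])=Q$, returns with probability at least $1/2$ a cover of cost at most $(\alpha\ln Q)h(\I^*)$. Then
\[
q\ge\frac{c_0\,n}{\alpha\ln2\alpha}.
\]
\end{theorem}

\begin{proof}
We take $c_0$ sufficiently small throughout. Let $\bar q\triangleq c_0n/(\alpha\ln2\alpha)$, which is at least $1$ by the hypotheses, and suppose that $q<\bar q$. We let the algorithm also query its output, so from now on $1\le q\le2\bar q\le n$. It suffices to give a distribution over instances on which every deterministic algorithm of this kind succeeds with probability less than $1/2$. Set
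\[
J=\ln Q,\quad a=16\alpha,\quad \beta=\frac{1}{e^2a},\quad k=\Big\lfloor\frac{\beta n}{8J}\Big\rfloor,\quad L=kJ,\quad \kappa=\frac{ak}{4}.
\]
Then $k\ge\lfloor\ln n/(128e^2c_0)\rfloor\ge1$ and $\beta n/16\le L\le\beta n/8$.

\emph{The instance.} Let $b$ have independent Bernoulli$(\beta)$ coordinates, let $H=\{i:b_i=1\}$, and let $v=ab+\xi$ as in Lemma~\ref{lem:leak}. By the Chernoff bound, $|H|\ge\beta n/2\ge4L$ except with probability $e^{-\beta n/8}$. In the exceptional case we use an arbitrary instance. Otherwise, let $K$ be a uniformly random $k$-subset of $H$. Define $\phi(t)=e^{-t/\kappa}$ for $t\le3\kappa$ and $\phi(t)=e^{-3}(4-t/\kappa)^+$ for $t>3\kappa$. This function is nonnegative, nonincreasing and convex, and $\phi(t)\le e^{-t/\kappa}$. Let
\begin{align*}
\rho(X)&=e^{-v(X\setminus K)/\kappa}\,\phi(v(X\cap K)),\\
z(X)&=\min\big\{Q,\ \lfloor Q(1-\rho(X))\rfloor+|X|(2n-|X|)\big\}.
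\end{align*}

For $i\notin X$, the decrement $\rho(X)-\rho(X\cup\{i\})$ equals $(1-e^{-v_i/\kappa})\rho(X)$ if $i\notin K$. If $i\in K$, it equals $e^{-v(X\setminus K)/\kappa}(\phi(t)-\phi(t+v_i))$ with $t=v(X\cap K)$. In both cases it is nonnegative and nonincreasing in $X$, so $1-\rho$ is monotone and submodular. Rounding down preserves monotonicity and increases a second difference by less than $2$. The increasing function $|X|(2n-|X|)$ has all second differences equal to $-2$, which restores submodularity. Truncation at $Q$ preserves both properties. Hence $z$ satisfies Assumption~\ref{as:oracle}. Since $v(K)\ge4\kappa$, we have $z(K)=z([n])=Q$, and so $h(\I^*)\le k$.

\emph{The set $K$ is hidden.} Define $z_0$ in the same way as $z$, with $\rho_0(X)=e^{-v(X)/\kappa}$ in place of $\rho(X)$. If $v(X)\ge\kappa J$, then $X\ne\emptyset$ and $\rho(X)\le\rho_0(X)\le1/Q$, so $z(X)=z_0(X)=Q$. If $|X\cap K|\le k/2$, then $v(X\cap K)\le(a+1)k/2\le3\kappa$, so $\rho(X)=\rho_0(X)$. Therefore $z(X)\ne z_0(X)$ requires both
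\[
|X\cap H|<\frac{\kappa J}{a}=\frac L4\le\frac{|H|}{16}\qquad\text{and}\qquad|X\cap K|>\frac k2.
\]
For fixed $b$, $\xi$ and $X$, this has probability at most $2^k16^{-k/2}=2^{-k}$. The run of the algorithm on $z_0$, stopped after $q$ queries if necessary, does not depend on $K$. Hence the runs on $z$ and $z_0$ coincide, except with probability at most $n2^{-k}$.

\emph{Small covers of $z_0$ are hard to find.} If the runs coincide and the algorithm succeeds, its output $X$ satisfies $z_0(X)=Q$ and $|X|\le\alpha L$. The first condition gives $\rho_0(X)\le n^2/Q\le Q^{-1/2}$, that is, $v(X)\ge\kappa J/2=aL/8$. Since $v(X)\le a|X\cap H|+|X|$, we obtain
\begin{equation}
\label{eq:win}
|X|\le aL/16\qquad\text{and}\qquad|X\cap H|\ge L/16.
\end{equation}
With $u=\lceil L/16\rceil$, a fixed set $X$ satisfies \eqref{eq:win} with probability at most $(ea\beta)^u=e^{-u}\le e^{-\beta n/256}$, by the bound $\binom{|X|}{u}\le(e|X|/u)^u$. A query to $z_0(X)$ can be answered from $v(X)$, so Lemma~\ref{lem:leak} applies. Since $q\le2\bar q\le n$,
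\[
q\ln\frac{7(a+1)n}{q}\le2\bar q\ln\frac{60\alpha^2\ln2\alpha}{c_0}=O\Big(c_0\ln\frac1{c_0}\Big)\frac n\alpha\le\frac{\beta n}{512}.
\]
Thus the output of the run on $z_0$ satisfies \eqref{eq:win} with probability at most $e^{-\beta n/512}$. Altogether, the algorithm succeeds with probability at most $e^{-\beta n/8}+n2^{-k}+e^{-\beta n/512}$. As $\beta n\ge k\ge\lfloor\ln n/(128e^2c_0)\rfloor$, this is less than $1/2$.
\end{proof}

By Markov's inequality, Theorem~\ref{thm:lower} also holds, with a smaller constant, for algorithms that always return a cover and whose ratio and query count are bounded only in expectation.

\section{A Linear-Query Algorithm for Submodular Set Covering}
In this section, we first show that the greedy rule cannot be followed with $O(n)$ queries. We then give an algorithm that departs from this rule and keeps its guarantee.

\subsection{A Barrier for Greedy Algorithms}
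For unit costs, call a sequence of sources \emph{approximately greedy} if it forms a cover and each source, when it is added, has at least $3/4$ of the largest available marginal gain. Every step of the standard greedy algorithm obeys this rule, and so does every step of the fast greedy algorithm of \cite{ye} with $\epsilon\le1/4$.

\begin{proposition}
\label{prop:greedy}
Let $n\ge11$ and $1\le d\le n/2$ be integers. A randomized algorithm that finds an approximately greedy sequence with probability at least $1/2$, on every instance with $n$ sources and $Q=4^d$, makes at least $nd/(4e)$ queries in the worst case.
\end{proposition}

\begin{proof}
Choose distinct sources $o_1,\dots,o_d$ uniformly at random, and call the sets $\{o_1,\dots,o_t\}$ with $0\le t\le d$ prefixes. Let $\rho(X)=4^{d-|X|}$ if $X$ is a prefix, $\rho(X)=2\cdot4^{d-|X|}$ for the other sets with $|X|\le d$, and $\rho(X)=0$ if $|X|>d$. Adding a source at least halves $\rho$. Hence $\rho(X\cup\{i\})+\rho(X\cup\{j\})\le\rho(X)$ for $i,j\notin X$, and $z=4^d-\rho$ satisfies Assumption~\ref{as:oracle}. At a prefix $X$ of size $t<d$, the source $o_{t+1}$ has gain $\frac34\rho(X)$, and every other new source has gain $\frac12\rho(X)$. So an approximately greedy sequence must begin with $o_1,\dots,o_d$.

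Fix the random choices of the algorithm, and let it make at most $q$ distinct nonempty queries, where $q\ge d$. An answer only tells whether the set is a prefix, and at most $d$ answers are positive. There are thus at most $\sum_{t\le d}\binom qt\le(eq/d)^d$ possible outputs, while $(o_1,\dots,o_d)$ takes at least $(n/2)^d$ values. The success probability is at most $(2eq/(nd))^d$, which forces $q\ge nd/(4e)$. Since $n>4e$, this also excludes algorithms with fewer than $d$ queries.
\end{proof}

\subsection{Pooled Greedy Algorithm}
\label{sec:alg}
Our algorithm maintains an increasing price per unit of $z$, and it buys a set only if the gain of the set, at the current price, pays for its cost. Unlike a threshold algorithm, it raises the price without checking that no such set remains. It may therefore overlook a source of $\I^*$ and overpay.

Suppose that the gain of an overlooked source is $s$ times its cost. The overpayment then grows in proportion to $s$. On the other hand, any block of about $s$ sources of similar cost that contains this source is worth buying as a whole, so testing such blocks finds it $s$ times faster. A source can be found only once, and this bounds the total overpayment. The difficulty is that $s$ is unknown, and testing blocks of every dyadic size would multiply the number of queries by the number of sizes. We therefore screen many blocks at once, by comparing the values of two random unions of blocks. This makes the number of queries summable over all sizes.

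\paragraph{Preprocessing.}
Fix $\epsilon\in(0,1)$ and let $\eta\triangleq\epsilon/100$. If $\epsilon\le1/n$, we run the standard greedy algorithm, which has ratio $1+\ln M$ \cite{wolsey} and makes $O(n^2)=O(n/\epsilon)$ queries. Otherwise, we use $O(n)$ queries to find $Q$, $M$, and the least $\bar h$ for which $\{i:h_i\le\bar h\}$ is a cover. Then
\[
\bar h\le h(\I^*)\le n\bar h.
\]
Let $\Lambda\triangleq1+\ln M$. If $\Lambda\ge n$, we return $\{i:h_i\le\bar h\}$, which has ratio at most $n$. From now on, $\epsilon>1/n$ and $\Lambda<n$. Define
\[
\I_0\triangleq\{i:h_i\le\eta\bar h/n\},\qquad V\triangleq\{i:\eta\bar h/n<h_i\le n\bar h\},\qquad p_0\triangleq\frac{\eta\bar h}{nM},
\]
and let $V^*\triangleq\I^*\cap V$. Note that $h(\I_0)\le\eta h(\I^*)$ and that $\I_0\cup V^*$ is a cover.

The nonempty sets $V_j\triangleq\{i\in V:2^{j-1}<h_i\le2^j\}$, $j\in\mathbb{Z}$, are called \emph{classes}. There are $O(\ln n)$ of them, and we write $n_j=|V_j|$. For each $\sigma\in\{1,2,4,\dots\}$, fix a partition of $V_j$ into $\lceil n_j/\sigma\rceil$ sets of size at most $\sigma$, called \emph{$\sigma$-blocks}. Classes and blocks never change, even after some of their members have been selected.

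\paragraph{States and offers.}
The \emph{state} consists of the selected set $\I$ and the price $p$. In a given state, let
\[
g(X)\triangleq p\,z(X\mid\I),\qquad B\triangleq g([n]).
\]
The function $g$ is monotone and submodular, and $g(X\mid Y)=p\,z(X\mid\I\cup Y)$. A nonempty set $X$ is \emph{profitable} if $g(X)\ge h(X)$. To \emph{offer} $X$ is to query $z(\I\cup X)$ and to \emph{accept} $X$, that is, add it to $\I$, if it is profitable at that moment. An offer takes one query, and every acceptance adds at least one new source.

Class $j$ is \emph{active} if $2^{j-1}/M<p<2^j$. Let $N$ be one plus the number of sources in active classes. An active class is \emph{light} if $2^j\le\eta B/N$, \emph{medium} if $\eta B/N<2^j\le B/N$, and \emph{heavy} if $2^j>B/N$. Set $G_j=2^jn_j$ for a medium class and $G_j=B$ for a heavy class. In both cases, $G_j\le B$.

\paragraph{Pools.}
A \emph{scale} of a medium or heavy class $j$ is an integer $c$ with $2^j\le2^c\le2G_j$. Its \emph{width} $w(j,c)$ is the largest $w\in\{1,2,4,\dots\}$ such that
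\begin{equation}
\label{eq:width}
w^7\le2^{c-j}\qquad\text{and}\qquad w^2\le\max\{1,\eta B/2^c\}.
\end{equation}
For each pair $(c,w)$ that occurs, the \emph{pool} $P=(c,w)$ consists of the classes $j$ that have scale $c$ with $w(j,c)=w$. When a pool is under discussion, we write $C=2^c$, $s_j=2^{c-j}$ and $\sigma_j=s_j/w^2$. The blocks of $P$ are the $\sigma_j$-blocks of its classes. Each of them costs at most $C/w^2$. For a block $Y$ of $P$ from class $j$, define
\[
\lambda_P\triangleq\sum_{j'\in P}\Big(\frac{n_{j'}}{w}+2s_{j'}\Big),\qquad \pi_Y\triangleq\frac{s_j}{\lambda_P}\le\frac12.
\]
Class $j$ contributes at most $n_j/\sigma_j+1$ blocks, so
\begin{equation}
\label{eq:mass}
\sum_{Y}\pi_Y\le\frac1{\lambda_P}\sum_{j\in P}(w^2n_j+s_j)\le w^3.
\end{equation}
A \emph{sample} from $P$ contains each block $Y$ of $P$ independently with probability $\pi_Y$. Inside $g$ and $h$, we identify a collection of blocks with its union.

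\paragraph{Moves.}
The following moves are available in a state. Computing them and their weights requires no queries, and all their parameters stay fixed while a move is executed.
\begin{itemize}[leftmargin=*]
\item For each pool $P$ and each block $Y$ of $P$, a \emph{block move} of weight $\lambda_P\pi_Y/w^3$: offer $Y$.
\item For each pool $P$ with $w\ge2$, a \emph{pool move} of weight $\lambda_P$: draw three independent samples $X,X',X''$ from $P$, and query $g(X)$ and $g(X')$. We say that there is an \emph{alarm} if $|g(X)-g(X')|\ge C/2$. If there is an alarm, split each of $X$ and $X''$ into as few batches of at most $w^2$ blocks as possible, and offer all these batches one after another.
\item One \emph{price move} of weight $N$, which has three steps.
\begin{enumerate}[label=(\roman*)]
\item Offer each medium class as a whole. End the move at the first acceptance.
\item Let $U$ be the union of all light classes and of two samples from every pool with $w\ge2$, all drawn independently. If $h(U)>10\eta B$, end the move. Otherwise offer $U$, and end the move if it is accepted.
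\item \emph{Raise} the price from $p$ to $p'=(1+\gamma)p$, where $\gamma\triangleq\eta\Lambda/(\Lambda+N)$. Then offer, one at a time, the sources $i\in V$ with $p<h_i\le p'$.
\end{enumerate}
\end{itemize}

\begin{algorithm}
\caption{Pooled Greedy Algorithm}\label{alg:pooled}
\textbf{Input:} $[n]$, $z:2^{[n]}\to\mathbb{Z}_{\ge0}$, costs $h_1,\dots,h_n$, $\epsilon\in(0,1)$\\
\textbf{Output:} a cover $\I$
\begin{algorithmic}[1]
\State Run the preprocessing, and stop if it returns a cover
\State $\I\gets\I_0$, $p\gets p_0$
\While{$z(\I)<Q$}
  \State Choose a move of the state $(\I,p)$ with probability proportional to its weight
  \State Execute the chosen move
\EndWhile
\State \textbf{return} $\I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every instance of Problem~\ref{pr:ssc} and every $\epsilon\in(0,1)$, Algorithm~\ref{alg:pooled} terminates almost surely and returns a cover $\I$. Moreover:

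\noindent(a) its expected number of queries is $O(\frac n\epsilon\ln\frac2\epsilon)$;

\noindent(b) the bound $h(\I)\le(1+\epsilon)(1+\ln M)h(\I^*)$ holds in expectation, and also with probability at least $9/10$.
\end{theorem}

\subsection{Analysis of the Pooled Greedy Algorithm}
The theorem is immediate when the preprocessing returns a cover, so we analyze the loop.

Consider a nonnegative quantity that accrues during the run, such as the number of queries. Its \emph{rate} in a state is the sum, over all moves, of the weight of the move times the expected amount that the move accrues. The rate divided by the total weight is the conditional expectation of the amount accrued in the next iteration. The tower property and monotone convergence therefore give the following principle.
\begin{itemize}
\item[$(*)$] If the rate of one quantity is at most the rate of another in every reachable state, then the same inequality holds for their expected totals over the run.
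\end{itemize}

We begin with four basic properties of the construction.

\begin{lemma}
\label{lem:basic}
(a) At the start of each iteration, $z(i\mid\I)=0$ for all $i\in V$ with $h_i\le p$.

\noindent(b) There are $O(n/\eta)$ raises.

\noindent(c) In every state, $\sum_P\lambda_P=O(N\ln\frac1\eta)$.

\noindent(d) In every state, $\E\,h(U)\le5\eta B$.
\end{lemma}

\begin{proof}
(a) Initially $p<h_i$ for all $i\in V$. When the price first reaches $h_i$, source $i$ is offered. If its marginal gain is positive, then that gain is at least $1$, and $i$ is accepted. In either case its marginal gain is zero from then on.

(b) By (a), the set $\I$ is a cover once $p\ge n\bar h$. Hence all raises start from prices in $[p_0,n\bar h)$. A raise increases $\ln p$ by at least $\gamma/2$ and at most $\eta$. So the raises for which $\ln p$ starts in a given interval of length $\ell$ satisfy $\sum\gamma\le2(\ell+\eta)$. For all raises together, we may take $\ell=\ln(n^2M/\eta)=O(n)$. For the raises at which a given class is active, we may take $\ell=\ln2M\le\Lambda$. Summing over all raises thus gives $\sum\gamma=O(n)$ and $\sum\gamma N=O(n\Lambda)$. The claim follows because $1=\gamma/\eta+\gamma N/(\eta\Lambda)$ at each raise.

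(c) The sum $\sum_P\lambda_P$ equals the sum of $n_j/w(j,c)+2\cdot2^{c-j}$ over all medium and heavy classes $j$ and all their scales $c$. For fixed $j$, we have $\sum_c2^{c-j}\le4G_j/2^j$. The numbers $G_j/2^j$ sum to at most $N$ over the medium classes. Over the heavy classes, they are less than $N$ and decrease geometrically, so they sum to at most $2N$. Next, the maximality of $w(j,c)$ in \eqref{eq:width} gives
\[
\frac1{w(j,c)}\le2\cdot2^{-(c-j)/7}+2\min\Big\{1,\sqrt{2^c/(\eta B)}\Big\}.
\]
The right-hand side sums to $O(\ln\frac1\eta)$ over the integers $c\ge j$ with $2^c\le2B$. This proves (c).

(d) The light classes cost at most $\eta B$ in total. By \eqref{eq:mass}, a sample from the pool $(c,w)$ has expected cost at most $w2^c$. If $w\ge2$, then $2^c\le\eta B/w^2$ by \eqref{eq:width}. So the samples from all pools of a given width $w\ge2$ have total expected cost at most $2w\cdot2\eta B/w^2=4\eta B/w$. Summing over $w=2,4,\dots$ gives $4\eta B$.
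\end{proof}

Next, we show that a pool move is cheap unless the pool contains profitable blocks.

\begin{lemma}
\label{lem:alarm}
Fix a state and a pool $P$ with $w\ge2$, and let $\nu_P$ be the sum of $\pi_Y$ over the profitable blocks $Y$ of $P$. The pool move of $P$ makes $O(1+w\nu_P)$ queries in expectation.
\end{lemma}

\begin{proof}
Let $\tilde X$ and $\tilde X'$ be obtained from $X$ and $X'$ by deleting the profitable blocks. A block $Y$ that is not profitable has $g(Y)<h(Y)\le C/w^2$. By submodularity, its presence changes $g(\tilde X)$ by at most $C/w^2$. The Efron--Stein inequality \cite[Theorem~3.1]{blm} implies that a function of independent Bernoulli$(\pi_Y)$ bits that changes by at most $\delta$ when one bit is flipped has variance at most $\delta^2\sum_Y\pi_Y(1-\pi_Y)$. By \eqref{eq:mass},
\[
\Var g(\tilde X)\le\frac{C^2}{w^4}\cdot w^3=\frac{C^2}{w}.
\]
The variables $g(\tilde X)$ and $g(\tilde X')$ are independent and identically distributed, so Chebyshev's inequality gives $\Pr[|g(\tilde X)-g(\tilde X')|\ge C/2]\le8/w$. The probability that $X$ or $X'$ contains a profitable block is at most $2\nu_P$. Hence an alarm has probability at most $8/w+2\nu_P$.

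Let $x$ be the number of blocks in $X$. The number of batches of $X$ is at most $1+2w+(x-2w^3)^+$. Since $\Var x\le\E x\le w^3$ and $(x-2w^3)^+\le(x-\E x)^2/w^3$, the last term has expectation at most $1$. The same holds for $X''$. The expected number of queries is therefore at most
\[
2+2\big((1+2w)(8/w+2\nu_P)+1\big)=O(1+w\nu_P).\qedhere
\]
\end{proof}

The next lemma is the core of the analysis. It says that an overlooked source is selected at a rate proportional to its gain, where the gain is measured on top of the random set $U$. For $o\in V$, define
\[
\Delta_o\triangleq g(o\mid U)\,\ind\{g(o\mid U)\ge h_o\},
\]
where $U$ is drawn as in step (ii) of the price move, without conditioning on its cost.

\begin{lemma}
\label{lem:capture}
Fix a reachable state in which no medium class is profitable. For every $o\in V$, the rate at which $o$ newly enters $\I$ is at least $\E[\Delta_o]/(4h_o)$.
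\end{lemma}

\begin{proof}
We may assume that $\E[\Delta_o]>0$. Then $g(o)\ge h_o$, so $o\notin\I$. Let $j$ be the class of $o$. We have $pM\ge g(o)\ge h_o>2^{j-1}$, and $p<h_o\le2^j$ by Lemma~\ref{lem:basic}(a). So class $j$ is active. It is not light, since $U$ contains the light classes. Moreover,
\begin{equation}
\label{eq:cap}
g(o)\le G_j.
\end{equation}
This is clear for a heavy class. For a medium class, it follows from $g(o)\le g(V_j)<h(V_j)\le2^jn_j$.

For a scale $c$ of class $j$, let $t_c=h_o$ if $c=j$, and $t_c=2^c$ otherwise. Let $P=(c,w(j,c))$, and let $Y$ be the block of $P$ that contains $o$. We claim that the moves of $P$ contribute at least
\begin{equation}
\label{eq:claim}
2^{c-j}\Pr[g(o\mid U)\ge t_c]
\end{equation}
to the rate at which $o$ enters $\I$.

First, suppose that $w=1$. Then $h(Y)\le t_c$, where we use that $Y=\{o\}$ if $c=j$. If the probability in \eqref{eq:claim} is positive, then $g(Y)\ge g(o)\ge t_c$, and $Y$ is profitable. The block move of $Y$ has weight $2^{c-j}$, which proves the claim in this case.

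Next, suppose that $w\ge2$, so that $c>j$ and $t_c=C$. Let $\mathcal{E}$ be the set of outcomes $(X,X',X'')$ of the pool move for which $g(o\mid X\cup X'')\ge C$. The set $U$ contains two independent samples from $P$, so submodularity gives $\Pr[\mathcal{E}]\ge\Pr[g(o\mid U)\ge C]$. For an outcome in $\mathcal{E}$, the block $Y$ belongs to neither $X$ nor $X''$. We modify such an outcome as follows.
\begin{itemize}
\item If the outcome causes an alarm, we insert $Y$ into $X''$. The alarm is unaffected.
\item Otherwise, we insert $Y$ into $X$. This causes an alarm, because
\[
g(X\cup Y)\ge g(X)+g(o\mid X)\ge g(X)+C>g(X')+C/2.
\]
\end{itemize}
In the modified outcome, exactly one batch containing $Y$ is offered, and it costs at most $C$. All sources accepted earlier in the move lie in the original set $X\cup X''$. By submodularity, the gain of this batch at the current price is at least $g(o\mid X\cup X'')\ge C$. So the batch is accepted, and $o$ enters $\I$.

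The modification is injective, since it is undone by deleting $Y$ from the first or third sample. It multiplies the probability of an outcome by $\pi_Y/(1-\pi_Y)\ge\pi_Y$. Thus the pool move selects $o$ with probability at least $\pi_Y\Pr[\mathcal{E}]$. Its weight is $\lambda_P$, and $\lambda_P\pi_Y=2^{c-j}$. This proves the claim.

Different scales belong to different pools, so the contributions \eqref{eq:claim} add up. Consider a realization of $U$ with $\Delta_o>0$, and put $c=\max\{j,\lfloor\log_2\Delta_o\rfloor\}$. Then $t_c\le\Delta_o$ and $\Delta_o/2<2^c<2\Delta_o$, and $c$ is a scale of class $j$ by \eqref{eq:cap}. Hence, for every realization of $U$,
\[
\sum_c2^{c-j}\,\ind\{g(o\mid U)\ge t_c\}\ge\frac{\Delta_o}{2^{j+1}}\ge\frac{\Delta_o}{4h_o}.
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove part (a). By Lemma~\ref{lem:basic}(d) and Markov's inequality, a price move results in an acceptance or a raise with probability at least $1/2$. There are at most $n$ acceptances and $O(n/\eta)$ raises. By $(*)$, the expected number of price moves is $O(n/\eta)$. There are $O(\ln\frac1\eta)$ medium classes in any state, and step (iii) offers each source at most once during the run. So the price moves make $O(\frac n\eta\ln\frac1\eta)$ queries in expectation.

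By \eqref{eq:mass}, the block moves of a pool $P$ have total weight at most $\lambda_P$. By Lemmas~\ref{lem:alarm} and~\ref{lem:basic}(c), the queries made by block moves and pool moves therefore have rate
\begin{equation}
\label{eq:qrate}
O\Big(N\ln\frac1\eta\Big)+O\Big(\sum_{P=(c,w)}\ \sum_{\text{profitable blocks $Y$ of $P$}}w^4\cdot\frac{\lambda_P\pi_Y}{w^3}\Big).
\end{equation}
The number of price moves has rate $N$. To interpret the double sum, record a \emph{charge} of $w^4$ whenever a block move of a pool of width $w$ accepts its block. The double sum is exactly the rate of this charge.

We claim that the total charge is always $O(n)$. By \eqref{eq:width}, we have $\sigma_j\ge w^5$, so accepting a $\sigma$-block is charged at most $\sigma^{4/5}$. Also $\sigma_j\le2G_j/2^j\le2N=O(n)$. A given set can be accepted only once. For $\sigma<n_j$, class $j$ has at most $2n_j/\sigma$ $\sigma$-blocks, and these account for a charge of at most $\sum_{\sigma}2n_j\sigma^{-1/5}=O(n_j)$, where $\sigma$ ranges over powers of two. For $\sigma\ge n_j$, the only $\sigma$-block is $V_j$ itself, which accounts for $O(n^{4/5})$. Summing over the $O(\ln n)$ classes proves the claim.

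Applying $(*)$ to \eqref{eq:qrate} now bounds the expected number of remaining queries by $O(\frac n\eta\ln\frac1\eta)$, and part (a) follows. Every block move and every pool move makes a query, so the expected number of iterations is finite. Thus the algorithm terminates almost surely, and its output is a cover.

We now prove part (b). Let $p_0<p_1<\dots<p_T$ be the prices used. A subscript $t<T$ refers to the price move that raises $p_t$ to $p_{t+1}$. Let $r_t$ be the value of $Q-z(\I)$ just before this raise, and let $r_{-1}=Q-z(\I_0)\le nM$ and $r_T=0$. Every accepted set is profitable, so the amount spent at price $p_t$ is at most $p_t(r_{t-1}-r_t)$. Summation by parts gives
\begin{equation}
\label{eq:parts}
h(\I)\le h(\I_0)+p_0r_{-1}+\sum_{t<T}(p_{t+1}-p_t)r_t\le2\eta h(\I^*)+\sum_{t<T}\gamma_tB_t.
\end{equation}

Consider a price move that ends in a raise. Nothing was accepted in its steps (i) and (ii), so $g(U)\le h(U)\le10\eta B$. Since $\I_0\cup V^*$ is a cover, submodularity gives
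\begin{equation}
\label{eq:B}
B=g(U\cup V^*)\le10\eta B+\sum_{o\in V^*}g(o\mid U).
\end{equation}
Define $\psi_o(x)\triangleq\min\{M,h_o/x\}\ind\{x<h_o\}$ for $x>0$. We always have $g(o\mid U)\le pM$, and $g(o\mid U)=0$ if $p\ge h_o$ by Lemma~\ref{lem:basic}(a). Considering separately the cases $g(o\mid U)<h_o$ and $g(o\mid U)\ge h_o$, we obtain
\begin{equation}
\label{eq:split}
g(o\mid U)\le p\,\psi_o(p)+\Delta_o.
\end{equation}
The function $\psi_o$ is nonincreasing, its integral is $h_o(1+\ln M)=h_o\Lambda$, and $p_{t+1}\le(1+\eta)p_t$. Hence
\begin{equation}
\label{eq:riemann}
\sum_{t<T}\gamma_tp_t\psi_o(p_t)=\sum_{t<T}(p_{t+1}-p_t)\psi_o(p_t)\le\int_0^\infty\psi_o\Big(\frac{x}{1+\eta}\Big)dx=(1+\eta)\Lambda h_o.
\end{equation}
Let $\Xi\triangleq\sum_{t<T}\gamma_t\sum_{o\in V^*}\Delta_{o,t}$, which is the overpayment caused by overlooked sources. Combining \eqref{eq:parts}--\eqref{eq:riemann}, we have on every terminating run
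\begin{equation}
\label{eq:cost}
h(\I)\le2\eta h(\I^*)+\frac{(1+\eta)\Lambda h(\I^*)+\Xi}{1-10\eta}.
\end{equation}

It remains to bound $\Xi$. In a state with a profitable medium class, a price move ends in step (i), so the rate of $\Xi$ is zero. In any other state, the rate of $\Xi$ is at most
\[
N\gamma\sum_{o\in V^*}\E[\Delta_o]\le\eta\Lambda\sum_{o\in V^*}\E[\Delta_o].
\]
By Lemma~\ref{lem:capture}, this is at most $4\eta\Lambda$ times the rate at which $h(\I\cap V^*)$ increases. The total increase of $h(\I\cap V^*)$ is at most $h(\I^*)$, so $(*)$ yields
\[
\E[\Xi]\le4\eta\Lambda h(\I^*).
\]
In particular, $\Xi\le40\eta\Lambda h(\I^*)$ holds both in expectation and with probability at least $9/10$. Substituting this into \eqref{eq:cost} proves part (b), since $\Lambda\ge1$ and $2\eta+\frac{1+41\eta}{1-10\eta}\le1+59\eta\le1+\epsilon$.
\end{proof}

\begin{remark}
If we stop Algorithm~\ref{alg:pooled} after ten times the bound in Theorem~\ref{thm:main}(a) and return $[n]$ in that case, then the query bound holds on every run, and the cost bound holds with probability at least $4/5$.
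\end{remark}

\subsection{Interpretation of Performance Bounds}
Since $M\le Q$, Theorems~\ref{thm:lower} and~\ref{thm:main} together show that, for every fixed $\epsilon$, the randomized query complexity of achieving the ratio $(1+\epsilon)(1+\ln M)$ is $\Theta(n)$. Allowing any constant multiple of $\ln Q$ as the ratio changes only the constant. For still larger ratios, we can save queries by merging sources.

\begin{corollary}
\label{cor:tradeoff}
For $n\ge2$ and every $\alpha\ge1$, there is a randomized algorithm for Problem~\ref{pr:ssc} that returns a cover of expected cost $O(\alpha(1+\ln Q))h(\I^*)$ and makes $O(n/\alpha+\ln n)$ queries in expectation.
\end{corollary}

\begin{proof}
Find $\bar h$ by binary search with $O(\ln n)$ queries, and form $\I_0$, $V$ and the classes as in Section~\ref{sec:alg} with $\epsilon=1/2$. Let $\sigma\in[\alpha,2\alpha)$ be a power of two. Treat each $\sigma$-block as a single source, with the function induced by $z(\cdot\mid\I_0)$. The new instance has at most $n/\alpha+O(\ln n)$ sources, and its values are at most $Q$. The block containing $o\in V^*$ costs at most $4\alpha h_o$, so the new optimum is at most $4\alpha h(\I^*)$. Apply Theorem~\ref{thm:main} and add $\I_0$ to the result.
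\end{proof}

In the range of Theorem~\ref{thm:lower}, we have $\ln n=O(n/\alpha)$. The number of queries needed for a ratio of order $\alpha\ln Q$ is thus between $\Omega(n/(\alpha\ln2\alpha))$ and $O(n/\alpha)$.

Finally, we return to Bayesian learning.

\begin{corollary}
\label{cor:blds}
Consider a feasible BLDS instance with $m$ states and arbitrary positive costs, and let $D$ be a common denominator of the numbers $\mu_0(\theta)$ and $\tau_\theta$ in \eqref{eq:blds}. With $O(\frac n\epsilon\ln\frac2\epsilon)$ evaluations of $z_{\rm B}$ in expectation, one can select sources that satisfy every error bound $R_\theta$, at expected cost at most $(1+\epsilon)(1+\ln(mD))$ times the optimum.
\end{corollary}

\begin{proof}
If $z_{\rm B}([n])=0$, return the empty set. Otherwise apply Theorem~\ref{thm:main} to $Dz_{\rm B}$, which is integer-valued and at most $mD$.
\end{proof}

For example, the instances examined in \cite[Section~3.3]{ye} have a uniform prior and $R_\theta=R/m$ for an integer $R$, so we may take $D=m(m-R)$. The ratio becomes $(1+\epsilon)(1+2\ln m+\ln(m-R))$, which is $1+\epsilon$ times the bound given there for the standard greedy algorithm with $O(n^2)$ evaluations.

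\begin{remark}
All our bounds count oracle queries. The other work of Algorithm~\ref{alg:pooled} takes expected polynomial time, but we do not claim that it is linear, and a query may differ from the current solution in many sources. The lower bounds concern general submodular functions, and not the explicitly given functions \eqref{eq:blds}.
\end{remark}

\section{Conclusion}
We showed that $\Theta(n)$ queries are necessary and sufficient for a randomized algorithm to solve the submodular set covering problem within any fixed factor $1+\epsilon$ of the greedy guarantee. The algorithm allows arbitrary costs and returns an exactly feasible solution, and its query bound does not depend on the values of the function. It applies in particular to data source selection for Bayesian learning. We also showed that this bound cannot be reached by approximately greedy steps. We have not determined the optimal dependence on $\epsilon$, and a factor $O(\ln2\alpha)$ remains between Theorem~\ref{thm:lower} and Corollary~\ref{cor:tradeoff}.

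\end{document}
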